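\documentclass{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\setenumerate{label=\textup{(\alph*)},nosep,leftmargin=*}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\norm}[2][U]{\|#2\|_{#1}}
\newcommand{\snorm}[1]{|#1|_K}
\newcommand{\inner}[2]{(#1,#2)_U}
\newcommand{\cE}[1]{\mathbb{E}[#1]}
\newcommand{\Jr}{\widehat{J}_1}
\newcommand{\Vad}{V_{\mathrm{ad}}^{\rho}(u_0)}
\newcommand{\Sol}{\mathscr{S}}
\newcommand{\hSol}{\hat{\mathscr{S}}}
\newcommand{\dist}{\operatorname{dist}}

\title{An Elementary Consistency Proof for Monte Carlo Estimators
in Risk-Neutral PDE-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small
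\noindent\textbf{Abstract.}
We give a short proof of Milz's consistency theorem for the sample average
approximation (SAA) of risk-neutral problems constrained by nonlinear partial
differential equations (PDEs). The hypotheses and conclusions are unchanged.
The proof rests on one observation: the integrand is Lipschitz continuous in a
seminorm for which bounded sets are totally bounded. Finite nets and the scalar
law of large numbers then give the convergence of the optimal values, and the
parallelogram law gives the norm convergence of the solutions. No optimality
conditions, proximity operators, weak convergence, or epiconvergence are used.

\medskip
\noindent\textbf{Key words.}
sample average approximation, consistency, PDE-constrained optimization,
compact operators

\medskip
\noindent\textbf{AMS subject classifications.} 90C15, 90C48, 65C05, 35R60
\par}

\section{Introduction}
\label{sec:intro}

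When the coefficients of a partial differential equation (PDE) are random, a
control is often chosen to minimize an expected cost. Such an expectation can
rarely be computed exactly. The sample average approximation (SAA) replaces it
by a mean over $N$ independent samples, and one asks whether the resulting
optimal values and solutions approach the true ones as $N \to \infty$.

The classical answer \cite[Chap.\ 5]{Shapiro2014} needs a deterministic compact
set that eventually contains all solutions. In a function space, bounds on the
controls do not provide one. Milz \cite[Thm.\ 3.10]{Milz2022} nevertheless
proved almost sure consistency, in norm, for nonconvex problems with a quadratic
control cost, assuming that the gradient of the integrand factors through a
compact operator $K$. His proof builds the missing compact set. It
differentiates the expectation, writes the optimality conditions of the true and
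sampled problems as fixed point equations for a proximity operator, and shows
that the solutions eventually lie in a compact image of that operator. A uniform
law of large numbers \cite{LeCam1953} is then applied on this set.

We prove the same theorem without this construction. The factorization of the
gradient makes the integrand Lipschitz continuous in the seminorm
$\snorm{h} = \norm[V^*]{K^*h}$. Bounded sets have finite nets in this seminorm,
so the sample averages converge uniformly on an entire bounded, convex set $C$.
This settles the optimal values and shows that SAA solutions form minimizing
sequences for the true objective $F$. Comparing $F((u+v)/2)$ with the optimal
value $\vartheta^*$ gives
\[
	(\alpha/4)\norm{u-v}^2 \leq F(u) + F(v) - 2\vartheta^* + L\snorm{u-v}
	\quad \text{for all} \quad u, v \in C,
\]
where $\alpha > 0$ weights the control cost and $L$ is a constant. Hence each
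minimizing sequence has a subsequence that is Cauchy in norm, which settles the
solutions.

The closest later work uses weak convergence. Milz and Surowiec
\cite[Thm.\ 11]{MilzSurowiec2024} treat risk-averse problems and approximate
minimizers, for integrands $f(Bu,\xi)$ with $B$ completely continuous, bounded
feasible sets, and continuous regularizers. They prove Mosco-epiconvergence,
extract weak limits, show that the regularizer's values converge, and obtain
norm convergence from a Kadec--Klee property. Milz \cite{Milz2023} adapts this
method to stationary points, using the epigraphical law of large numbers of
\cite{Artstein1995}. For integrands of the same composite form, Milz and Walter
\cite[Thm.\ 3.3]{MilzWalter2024} and Geiersbach and Milz
\cite[Prop.\ 3.1]{GeiersbachMilz2025} give short proofs that the optimal values
converge and that weak or weak$^*$ limit points are optimal. They invoke a
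uniform and an epigraphical law of large numbers, respectively. For ordinary
differential equations with uncertain parameters, arguments based on
$\Gamma$-convergence or epiconvergence appear in
\cite{Phelps2016,Scagliotti2022,Aronna2026}.

Our ingredients are classical, and our contribution is to show that they suffice
for the full theorem. The idea of seeking compactness in the image of the
controls under a compact operator is present in
\cite{MilzSurowiec2024,MilzWalter2024}. The link between compact gradients and
continuity in a weaker topology is much older \cite{Rothe1953,Vainberg1964}. The
net argument is the standard one for Lipschitz families of functions (cf.\
\cite[Ex.\ 19.7]{vanderVaart1998}). The midpoint argument is borrowed from the
usual proof of the Hilbert space projection theorem
\cite[Thm.\ 3.3-1]{Kreyszig1978}, and the property of minimizing sequences that
it yields is known as generalized Tikhonov well-posedness \cite{Dontchev1993}.

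\subsection*{Outline}
Section~\ref{sec:notation} introduces the seminorm, and
Section~\ref{sec:problem} states the problem and the hypotheses of
\cite{Milz2022}. We derive two deterministic estimates in
Section~\ref{sec:estimates} and prove the theorem in
Section~\ref{sec:consistency}. Section~\ref{sec:examples} identifies the
seminorm in examples, and Section~\ref{sec:discussion} compares the proofs.
Appendix~\ref{sec:measurability} checks measurability.

\section{Notation and Preliminaries}
\label{sec:notation}

All vector spaces are real, and ``w.p.~$1$'' means ``with probability one.'' A
mapping $G(x,\theta)$ is called Carath\'eodory if it is continuous in $x$ for
every $\theta$ and measurable in $\theta$ for every $x$. Let $U$ be a Hilbert
space with inner product $\inner{\cdot}{\cdot}$. For nonempty sets
$A, A' \subset U$, we write
\[
	\dist(u,A') = \inf_{v \in A'} \norm{u-v}
	\quad \text{and} \quad
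	\mathbb{D}(A,A') = \sup_{u \in A} \dist(u,A').
\]
Given a Banach space $V$ and a compact linear operator $K : V \to U$, we define
a seminorm on $U$ by
\begin{equation}
	\label{eq:seminorm}
	\snorm{h} = \sup_{\norm[V]{w} \leq 1} |\inner{Kw}{h}| = \norm[V^*]{K^*h}.
\end{equation}
It satisfies $\snorm{h} \leq \|K\|\,\norm{h}$. A \emph{$\delta$-net} of
$A \subset U$ is a set $Q \subset A$ such that every $u \in A$ satisfies
$\snorm{u-q} \leq \delta$ for some $q \in Q$.

The next lemma is Schauder's theorem on the compactness of $K^*$
\cite[Thm.\ 8.2-5]{Kreyszig1978}. We include its short proof.

\begin{lemma}
\label{lem:net}
If $A \subset U$ is nonempty and bounded, then $A$ has a finite $\delta$-net for
each $\delta > 0$. Consequently, every sequence in $A$ has a subsequence that is
Cauchy with respect to $\snorm{\cdot}$.
\end{lemma}

\begin{proof}
Let $d$ be the diameter of $A$ in $U$ and let $\eta = \delta/(1+d)$. We cover
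the image of the unit ball under $K$ by balls of radius $\eta$ with centers
$g_1, \dots, g_n \in U$. Then
\[
	\snorm{h} \leq \max_{1 \leq j \leq n} |\inner{g_j}{h}| + \eta \norm{h}
	\quad \text{for all} \quad h \in U.
\]
The image of $A$ under $u \mapsto (\inner{g_j}{u})_{j=1}^n$ is bounded in
$\mathbb{R}^n$, so finitely many cubes of side length $\eta$ cover it. If
$u, q \in A$ are mapped into the same cube, then
$\snorm{u-q} \leq \eta + \eta d = \delta$. Choosing one point of $A$ for each
occupied cube gives the net. The second assertion follows by the pigeonhole
principle and a diagonal argument, as for any totally bounded set.
\end{proof}

\section{Risk-neutral PDE-constrained optimization problem}
\label{sec:problem}

The setting is that of \cite[Sect.\ 3]{Milz2022}. Let $\Xi$ be a complete,
separable metric space, let $(\Xi,\mathcal{A},\mu)$ be a complete probability
space, and let $\xi$ be a random element with law $\mu$. The letter $\xi$ also
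denotes points of $\Xi$. The samples $\xi^1, \xi^2, \ldots$ are independent
copies of $\xi$ on a complete probability space $(\Omega,\mathcal{F},P)$. With
$S(u,\xi)$ denoting the state associated with the control $u$, we set
\begin{align*}
	\Jr(u,\xi) &= J_1(S(u,\xi),\xi),
	& R(u) &= \psi(u) + (\alpha/2)\norm{u}^2,
	\\
	F_1(u) &= \cE{\Jr(u,\xi)},
	& \hat{F}_{1,N}(u) &= \frac{1}{N}\sum_{i=1}^N \Jr(u,\xi^i).
\end{align*}
The risk-neutral problem and the SAA problem are
\begin{align}
	\label{eq:ocp}
	&\min_{u \in U}\, F(u), &&\text{where} \quad F = F_1 + R,
	\\
	\label{eq:saa}
	&\min_{u \in U}\, \hat{F}_N(u),
	&&\text{where} \quad \hat{F}_N = \hat{F}_{1,N} + R.
\end{align}
Their optimal values are $\vartheta^*$ and $\hat{\vartheta}_N^*$, and their
solution sets are $\Sol$ and $\hSol_N$. We usually suppress the dependence of
sampled quantities on $\omega \in \Omega$.

The following hypotheses are Assumptions 3.1--3.4 of \cite{Milz2022}.

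\begin{assumption}
\label{ass:objective}
The control space $U$ is a separable Hilbert space and the state space $Y$ is a
separable Banach space. The cost $J_1 : Y \times \Xi \to [0,\infty)$ is
Carath\'eodory and continuously differentiable in its first argument. Moreover,
$\alpha > 0$, and $\psi : U \to [0,\infty]$ is convex, lower semicontinuous, and
proper.
\end{assumption}

\begin{assumption}
\label{ass:state}
For a separable Banach space $Z$, the mapping
$E : (Y \times U) \times \Xi \to Z$ is Carath\'eodory and continuously
differentiable in $(y,u)$. For all $(u,\xi) \in U \times \Xi$, the equation
$E(y,u,\xi) = 0$ has exactly one solution $y = S(u,\xi)$, and the partial
derivative $E_y(S(u,\xi),u,\xi)$ is boundedly invertible.
\end{assumption}

By the implicit function theorem, $\Jr(\cdot,\xi)$ is continuously
differentiable. The function $\Jr(u,\cdot)$ is measurable (see
Appendix~\ref{sec:measurability}), so $F_1 : U \to [0,\infty]$ is well-defined.

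\begin{assumption}
\label{ass:existence}
The sets $\Sol$ and $\hSol_N(\omega)$ are nonempty for all $N \in \mathbb{N}$
and $\omega \in \Omega$.
\end{assumption}

We fix $u_0 \in U$ with $F(u_0) < \infty$ and $\rho \in (0,\infty)$, and let
\[
	\Vad = \{\, u \in U : \psi(u) < \infty, \;
	(\alpha/2)\norm{u}^2 \leq F(u_0) + \rho \,\}.
\]

\begin{assumption}
\label{ass:gradient}
There are a separable Banach space $V$, a compact linear operator $K : V \to U$,
a Carath\'eodory mapping $M : U \times \Xi \to V$, and an integrable function
$\zeta : \Xi \to [0,\infty)$ such that, for every $\xi \in \Xi$,
\begin{enumerate}
	\item $\nabla_u \Jr(u,\xi) = K M(u,\xi)$ for all $u \in U$, and
	\item $\norm[V]{M(u,\xi)} \leq \zeta(\xi)$ for all $u$ in a fixed bounded,
	convex neighborhood of $\Vad$.
\end{enumerate}
\end{assumption}

\subsection{Lipschitz and midpoint estimates}
\label{sec:estimates}

We work on the level set
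\begin{equation}
	\label{eq:C}
	C = \{\, u \in U : R(u) \leq F(u_0) + \rho \,\}.
\end{equation}
It is closed and convex because $R$ is lower semicontinuous and convex. Since
$F_1$ and $\psi$ are nonnegative, we have $u_0 \in C \subset \Vad$. In
particular, $C$ is bounded. It need not be compact. We write
\[
	L = \cE{\zeta(\xi)}
	\quad \text{and} \quad
	\hat{L}_N = \frac{1}{N}\sum_{i=1}^N \zeta(\xi^i).
\]

\begin{lemma}
\label{lem:lipschitz}
If Assumptions~\ref{ass:objective}, \ref{ass:state} and~\ref{ass:gradient} hold,
then $F_1$ is finite on $C$, and for all $u, v \in C$,
\[
	|F_1(u) - F_1(v)| \leq L \snorm{u-v}
	\quad \text{and} \quad
	|\hat{F}_{1,N}(u) - \hat{F}_{1,N}(v)| \leq \hat{L}_N \snorm{u-v}.
\]
\end{lemma}

\begin{proof}
Fix $\xi \in \Xi$. The mean value theorem provides a point $\tilde{u} \in C$ on
the segment from $u$ to $v$ such that
\begin{equation}
	\label{eq:lipschitz}
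	|\Jr(u,\xi) - \Jr(v,\xi)|
	= |\inner{K M(\tilde{u},\xi)}{u-v}|
	\leq \zeta(\xi) \snorm{u-v}.
\end{equation}
Taking $v = u_0$ shows that $\Jr(u,\cdot)$ is integrable. Integrating and
averaging the outer terms in \eqref{eq:lipschitz} gives the two bounds.
\end{proof}

\begin{lemma}
\label{lem:midpoint}
If Assumptions~\ref{ass:objective}, \ref{ass:state} and~\ref{ass:gradient} hold,
then for all $u, v \in C$,
\[
	(\alpha/4)\norm{u-v}^2 \leq F(u) + F(v) - 2\vartheta^* + L\snorm{u-v}.
\]
\end{lemma}

\begin{proof}
The midpoint $m = (u+v)/2$ belongs to $C$. Lemma~\ref{lem:lipschitz} gives the
first of the following inequalities. The convexity of $\psi$ and the
parallelogram law give the second:
\begin{align*}
	2F_1(m) &\leq F_1(u) + F_1(v) + L\snorm{u-v},
	\\
	2R(m) &\leq R(u) + R(v) - (\alpha/4)\norm{u-v}^2.
\end{align*}
We add them and use $F(m) \geq \vartheta^*$.
\end{proof}

\subsection{Consistency of optimal values and solutions}
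\label{sec:consistency}

We now state the theorem and prove it.

\begin{theorem}[{Milz \cite[Thm.\ 3.10]{Milz2022}}]
\label{thm:main}
Under Assumptions~\ref{ass:objective}--\ref{ass:gradient}, we have w.p.~$1$,
\[
	\lim_{N \to \infty} \hat{\vartheta}_N^* = \vartheta^*
	\quad \text{and} \quad
	\lim_{N \to \infty} \mathbb{D}(\hSol_N,\Sol) = 0.
\]
\end{theorem}

Randomness enters the proof only through the error
\[
	\Delta_N = \sup_{u \in C} |\hat{F}_N(u) - F(u)|
	= \sup_{u \in C} |\hat{F}_{1,N}(u) - F_1(u)|.
\]

\begin{lemma}
\label{lem:error}
If Assumptions~\ref{ass:objective}, \ref{ass:state} and~\ref{ass:gradient} hold,
then $\Delta_N \to 0$ on an event $\Omega_0 \in \mathcal{F}$ with
$P(\Omega_0) = 1$.
\end{lemma}

\begin{proof}
For each $k \in \mathbb{N}$, Lemma~\ref{lem:net} provides a finite $(1/k)$-net
$Q_k$ of $C$. By the strong law of large numbers for integrable real random
variables, there is an event $\Omega_0$ of probability one on which
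$\hat{L}_N \to L$ and $\hat{F}_{1,N}(q) \to F_1(q)$ for all $q$ in the countable
set $\bigcup_k Q_k$. Lemma~\ref{lem:lipschitz} yields
\[
	\Delta_N \leq \max_{q \in Q_k} |\hat{F}_{1,N}(q) - F_1(q)|
	+ (\hat{L}_N + L)/k.
\]
On $\Omega_0$, we obtain $\limsup_{N \to \infty} \Delta_N \leq 2L/k$ for every
$k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $(\Omega,\mathcal{F},P)$ is complete, it suffices to prove both limits at
each $\omega \in \Omega_0$. We fix such an $\omega$ and consider only $N$ so
large that $\Delta_N \leq \rho$.

We begin with the optimal values. If $u \in \Sol$, then
$R(u) \leq F(u) \leq F(u_0)$. If $u \in \hSol_N$, then
\begin{equation}
	\label{eq:localize}
	R(u) \leq \hat{F}_N(u) \leq \hat{F}_N(u_0) \leq F(u_0) + \Delta_N.
\end{equation}
Thus both solution sets lie in $C$, and both optimal values are minima over $C$.
It follows that
\begin{equation}
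	\label{eq:values}
	|\hat{\vartheta}_N^* - \vartheta^*| \leq \Delta_N
	\quad \text{and} \quad
	F(u) \leq \vartheta^* + 2\Delta_N \quad \text{for all} \quad u \in \hSol_N.
\end{equation}
In particular, $\hat{\vartheta}_N^* \to \vartheta^*$.

Now suppose that $\mathbb{D}(\hSol_N,\Sol)$ does not tend to zero. Then there
are $\varepsilon > 0$, indices $N_1 < N_2 < \cdots$, and points
$v_k \in \hSol_{N_k} \subset C$ with $\dist(v_k,\Sol) \geq \varepsilon$. By
Lemma~\ref{lem:net}, we may assume that $(v_k)$ is Cauchy with respect to
$\snorm{\cdot}$. Lemma~\ref{lem:midpoint} and \eqref{eq:values} give
\[
	(\alpha/4)\norm{v_k - v_l}^2
	\leq 2\Delta_{N_k} + 2\Delta_{N_l} + L\snorm{v_k - v_l} \to 0
	\quad \text{as} \quad k, l \to \infty.
\]
Hence $(v_k)$ converges in norm to a point $\bar{v}$ of the closed set $C$. The
function $F_1$ is continuous on $C$ by Lemma~\ref{lem:lipschitz}, and $R$ is
lower semicontinuous. Using \eqref{eq:values} again, we get
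$F(\bar{v}) \leq \liminf_{k \to \infty} F(v_k) \leq \vartheta^*$. Therefore
$\bar{v} \in \Sol$, which contradicts $\dist(v_k,\Sol) \geq \varepsilon$.
\end{proof}

\section{Examples}
\label{sec:examples}

For the three problems studied in \cite[Sect.\ 4]{Milz2022}, the seminorm
\eqref{eq:seminorm} is given by a dual Sobolev norm. Below, $D$ is a bounded
Lipschitz domain, $\iota$ is the embedding of $V$ into $L^2$, $\tau$ is the
trace operator, and $B$ is the control operator of the respective problem.
\begin{center}
\begin{tabular}{llll}
	Problem & $V$ & $K$ & $\snorm{h}$ \\
	\hline
	Semilinear equation, boundary control & $H^1(D)$ & $-B^*\tau$
	& $\norm[H^1(D)^*]{\tau^* Bh}$ \\
	Steady Burgers' equation & $H_0^1(0,1)$ & $-B^*\iota$
	& $\norm[H^{-1}(0,1)]{\iota^* Bh}$ \\
	Semilinear equation, distributed control & $H^1(D)$ & $-\iota$
	& $\norm[H^1(D)^*]{\iota^* h}$
\end{tabular}
\end{center}
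These seminorms are small on rapidly oscillating functions. For instance,
$h_k(x) = \sqrt{2}\sin(k\pi x)$ has norm one in $L^2(0,1)$ and norm $1/(k\pi)$
in $H^{-1}(0,1)$. By Lemma~\ref{lem:lipschitz}, such oscillations have little
effect on the sampling error. By Lemma~\ref{lem:midpoint}, two nearly optimal
controls can differ by such an oscillation only if its $L^2$-norm is small.

\section{Discussion}
\label{sec:discussion}

The proof in \cite{Milz2022} first obtains norm compactness and then uniform
convergence. We obtain uniform convergence first, and norm compactness then
follows from the parallelogram law. This removes the differentiation of the
expectation, the Bochner integrals, the optimality conditions, the proximity
operator, and the deterministic and random compact sets built from them.

One could also reach Theorem~\ref{thm:main} along the lines of
\cite{MilzSurowiec2024,MilzWalter2024,GeiersbachMilz2025}. The integrand would
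first have to be brought into composite form, for example by means of
\eqref{eq:lipschitz}. That route then uses an epigraphical or uniform law of
large numbers, weak sequential compactness, weak lower semicontinuity of convex
functions, and a Kadec--Klee argument. Here the short Lemmas~\ref{lem:midpoint}
and~\ref{lem:error} replace all four, and the only limit theorem we quote is the
scalar strong law.

Three variants need no new ideas. First, let $0 \leq \varepsilon_N \to 0$ and
replace $\hSol_N$ by the set of all $u$ with
$\hat{F}_N(u) \leq \hat{\vartheta}_N^* + \varepsilon_N$, as in
\cite{MilzSurowiec2024}. The bounds on $R(u)$ in \eqref{eq:localize} and on
$F(u)$ in \eqref{eq:values} grow by $\varepsilon_N$, and the proof applies once
$\Delta_N + \varepsilon_N \leq \rho$. These sets can be noncompact
\cite[App.\ A]{Milz2022}. Second, the gradient is used only to derive
\eqref{eq:lipschitz}, so the proof covers nonsmooth, nonnegative Carath\'eodory
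integrands that satisfy this Lipschitz bound on $C$. Third, independence is used
only for the scalar strong law, so stationary ergodic samples are admissible as
well.

Our argument has limits. As in \cite{Milz2022}, it concerns expectations and
global minimizers, and it requires $\alpha > 0$. It does not replace the work
cited above on risk measures \cite{MilzSurowiec2024}, stationary points
\cite{Milz2023}, problems without a strongly convex regularizer
\cite{MilzWalter2024}, or sampled constraints \cite{GeiersbachMilz2025}.

\appendix
\section{Measurability}
\label{sec:measurability}

We use two standard facts. Let $(\Theta,\Sigma,\nu)$ be a complete probability
space and let $\Lambda$ be a complete, separable metric space with Borel
$\sigma$-algebra $\mathcal{B}(\Lambda)$.
\begin{enumerate}[label=\textup{(\roman*)}]
	\item A Carath\'eodory mapping from $\Lambda \times \Theta$ into a metric
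	space is $\mathcal{B}(\Lambda) \otimes \Sigma$-measurable
	\cite[Lem.\ 4.51]{Aliprantis2006}.
	\item The projection onto $\Theta$ of a set in
	$\mathcal{B}(\Lambda) \otimes \Sigma$ belongs to $\Sigma$
	\cite[Thm.\ III.23]{Castaing1977}.
\end{enumerate}
Part~(a) of the next lemma is needed to formulate \eqref{eq:ocp}. Part~(b) is
not used in the proof of Theorem~\ref{thm:main}. It shows that the two
estimators are random variables, as is also shown in \cite{Milz2022}.

\begin{lemma}
\label{lem:measurable}
Let Assumptions~\ref{ass:objective} and~\ref{ass:state} hold.
\begin{enumerate}
	\item For each $u \in U$, the function $\Jr(u,\cdot)$ is measurable.
	\item If Assumption~\ref{ass:existence} also holds, then
	$\hat{\vartheta}_N^*$ and $\mathbb{D}(\hSol_N,\Sol)$ are measurable for
	each $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a Borel set $A \subset Y$, the set $\{\, \xi : S(u,\xi) \in A \,\}$ is
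the projection of $\{\, (y,\xi) \in A \times \Xi : E(y,u,\xi) = 0 \,\}$. By (i)
and (ii), $S(u,\cdot)$ is measurable. Since $J_1$ is jointly measurable by (i),
the function $\xi \mapsto J_1(S(u,\xi),\xi)$ is measurable.

(b) By (a), $\hat{F}_{1,N}$ is Carath\'eodory on $U \times \Omega$. Since $R$ is
Borel measurable, (i) shows that $\hat{F}_N$ is jointly measurable. For
$t \in \mathbb{R}$, the sets $\{\hat{\vartheta}_N^* < t\}$ and
$\{\mathbb{D}(\hSol_N,\Sol) > t\}$ are the projections of
\[
	\{\, (u,\omega) : \hat{F}_N(u,\omega) < t \,\}
	\quad \text{and} \quad
	\{\, (u,\omega) : \hat{F}_N(u,\omega) \leq \hat{\vartheta}_N^*(\omega), \;
	\dist(u,\Sol) > t \,\},
\]
respectively. Applying (ii) to the first set shows that $\hat{\vartheta}_N^*$ is
measurable. The second set is therefore product measurable, and (ii) applies to
it as well.
\end{proof}

\end{document}
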